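# Urnings without the matchmaking correction: Exact inflation, a phase transition, and collapse

Claude

*Autonomous unpublished manuscript*

The invariant distribution of the Urnings rating system is known when the rule that pairs the players is corrected for. With historic data this is rarely possible, and we ask what the system measures when the correction is left out. Outcomes follow the Bradley-Terry-Luce model throughout. For pairs drawn with probability proportional to a positive symmetric kernel of the two ratings, we find all kernels that keep the chain reversible for every rating total, and we give their invariant distributions. Under a Gaussian kernel in the rating gap, each urn behaves as a Curie-Weiss magnet. For a class of these kernels, with large urns, many players and bounded skills, we derive the limiting map from skills to ratings. It has a phase transition when the tolerance of the matchmaker falls below one standard error of the rating gap. An interval of the scale then empties, and a player whose skill rises slightly past the corresponding boundary needs exponentially many games to cross it. Finally, for bounded skills and any pairing rule, keeping opponents within $c<1$ standard errors drives the ratings in play to a bounded mean distance from the ends of the scale. In the mean-square form of this result the constant 1 is optimal.

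**KEYWORDS**
Adaptive matchmaking, paired comparisons, phase transition, rating system, variance inflation

## 1 | INTRODUCTION

Ratings often decide which data are collected next. A game server looks for an opponent with a similar rating, a Swiss tournament pairs neighbours in the standings, and a learning system offers an exercise that matches the learner. A common model for the resulting observations is that of Bradley and Terry (1952), Luce (1959) and Rasch (1960), in which player $i$ beats player $j$ with probability

$$p_{ij}=\frac{\exp(\theta_i-\theta_j)}{1+\exp(\theta_i-\theta_j)}. \tag{1}$$

The Urnings system of Bolsinova et al. (2022) tracks the skill $\theta_i$ by the number of green balls in an urn of size $n$. These numbers, the urnings, have as their invariant distribution a product of binomials conditioned on their sum. When pairs are selected on the basis of the urnings, a Metropolis-Hastings correction preserves this distribution, but it requires the selection probabilities. These were not available in any of the three data analyses of that paper. Its simulation shows that omitting the correction spreads the urnings too widely, and leaves their distribution undetermined.

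Similar inflation is known for the Elo system. Hofman et al. (2020) observed it in a learning platform, and Bolsinova et al. (2025) studied it by simulation. The Markov chain analyses of Olesker-Taylor and Zanetti (2024) and Cortez and Tossounian (2024) assume that pairing ignores the ratings. In the kinetic model of Jabin and Junca (2015) pairing has a limited range, and groups with different offsets can form, depending on the initial state. The closest result is due to Nozawa (2026). For Elo with neighbours paired within random batches, and under a condition on how they are ordered, Nozawa proves that the stationary variance is of the order of the squared batch size. That result gives the spread up to constants for one family of matchmakers. It does not give the distribution or the limiting rating of a player.

In this paper we show that the uncorrected Urnings chain is exactly solvable for a class of matchmakers that includes Gaussian matching on the rating gap. For large urns and many players with bounded skills, the solution gives the inflation of every rating. It also shows that the system changes qualitatively when the matchmaker tolerates gaps of less than one standard error: the scale splits into separate leagues. The same threshold appears in a bound that holds for arbitrary matchmakers.

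Several of our tools are classical. The product-form calculation is of the kind used for migration and misanthrope processes (Kelly, 1979; Cocozza-Thivent, 1985). The Curie-Weiss model and its metastability are well understood (Ellis, 1985; Cassandro et al., 1984). Like Nozawa (2026), we use a drift argument that weighs outcome noise against rating gaps, although our potential function is different and gives a sharp constant.

Section 2 states the theorems, Section 3 applies them to particular matchmakers, and Section 4 discusses their scope. The proofs are collected in Appendix A.

## 2 | METHODS

There are $N$ players, and the state space is $S=\{\mathbf r\in\{0,\dots,n\}^N:\sum_i r_i=r_+\}$, where $0<r_+<nN$. Suppose that players $i$ and $j$ meet with urnings $a$ and $b$, and put $D(a,b)=a(n-b)+(n-a)b$. The algorithm simulates a game that $j$ wins with probability $(n-a)b/D(a,b)$. If the real and the simulated winner differ, it proposes to move one green ball to the real winner. It accepts with probability $\min(1,D_{\rm old}/D_{\rm new})$. Player $i$ therefore gains a ball with probability $p_{ij}\,q(a,b)$, where

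$$q(a,b)=\frac{(n-a)b}{\max\{D(a,b),\,D(a+1,b-1)\}}. \tag{2}$$

We set $q(a,b)=0$ when $(n-a)b=0$.

We call this the *uncorrected* algorithm. The *corrected* algorithm also multiplies the acceptance ratio by the ratio of the new to the old selection probability of the pair. When irreducible, the corrected chain is reversible with invariant distribution proportional to $\prod_i\binom n{r_i}e^{\theta_ir_i}$ (Bolsinova et al., 2022, Theorem 4). Our results concern the uncorrected algorithm unless we say otherwise.

In Sections 2.1 to 2.3 the pair is selected with probability

$$p_X(i,j\mid\mathbf r)=\frac{w(r_i,r_j)}{W(\mathbf r)},\qquad W(\mathbf r)=\sum_{k<l}w(r_k,r_l), \tag{3}$$

where the kernel $w$ is positive and symmetric.

### 2.1 | The invariant distribution

A game does not change $a+b$, so a factor of the kernel that depends only on this sum cancels from the detailed balance equations. This is useful because $(a-b)^2=2a^2+2b^2-(a+b)^2$.

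**Theorem 1** *Suppose that, for positive functions $g$ and $u$,*

$$w(a,b)=g(a)\,g(b)\,u(a+b). \tag{4}$$

*Then the chain is reversible and ergodic, and its invariant distribution on $S$ is*

$$\mu(\mathbf r)\propto W(\mathbf r)\prod_{i=1}^N\binom n{r_i}\frac{e^{\theta_ir_i}}{g(r_i)}. \tag{5}$$

No other kernels have this property.

**Theorem 2** *Let $N\ge3$ and fix the skills. If the chain is reversible for every total $r_+$, then $w$ has the form (4). If in addition $w$ depends only on $|a-b|$, then it equals $\exp\{-\beta(a-b)^2\}$ for some real $\beta$, up to a factor that depends only on the parity of $a-b$.*

See Sections A.1 and A.2 for the proofs.

### 2.2 | From skills to urnings

For a game between urnings $a$ and $b$, write

$$x=\frac{a+b}{2n},\qquad d=a-b,\qquad \sigma^2=2nx(1-x),\qquad z=\frac d\sigma, \tag{6}$$

with $z=0$ if $\sigma=0$. Thus $\sigma$ is the usual pooled standard error of the gap. Let $\varphi$ be convex and continuous on $[0,1]$, and twice continuously differentiable on $(0,1)$. The kernel

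$$w(a,b)=\exp\left\{-n\left[\varphi\!\left(\frac an\right)+\varphi\!\left(\frac bn\right)-2\varphi\!\left(\frac{a+b}{2n}\right)\right]\right\} \tag{7}$$

has the form (4). To second order in the gap, its logarithm is $-\tau(x)z^2/2$, where

$$\tau(x)=x(1-x)\varphi''(x).$$

We call $\tau$ the *tightness* of the matchmaker. At level $x$ it tolerates gaps of about $\tau(x)^{-1/2}$ standard errors. Define

$$U(x)=x\log x+(1-x)\log(1-x)-\varphi(x),\qquad\text{so that}\qquad U''(x)=\frac{1-\tau(x)}{x(1-x)}.$$

We use two assumptions.

**Assumption 1** The kernel is (7) for a fixed $\varphi$, and $U'(x)$ tends to $-\infty$ as $x\to0$ and to $+\infty$ as $x\to1$. These limits hold, for example, when $\varphi'$ is bounded.

**Assumption 2** Both $n$ and $N$ tend to infinity, with $\log N=o(n)$. The skills are uniformly bounded, and $r_+/(nN)$ is bounded away from 0 and 1.

For real $y$ let

$$\Lambda(y)=\max_{0\le x\le1}\{yx-U(x)\},\qquad I_y(x)=\Lambda(y)-yx+U(x).$$

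Let $M(y)=\{x:I_y(x)=0\}$ be the set of maximisers, with smallest and largest elements $m^-(y)$ and $m^+(y)$. Its graph is $\Gamma=\{(y,x):x\in M(y)\}$. Conservation of the green balls determines a unique shift $\lambda$ through

$$\sum_i m^-(\theta_i+\lambda)\le\frac{r_+}n\le\sum_i m^+(\theta_i+\lambda). \tag{8}$$

We write $y_i=\theta_i+\lambda$ for the shifted skills.

**Theorem 3** *Under Assumptions 1 and 2, uniformly in $i$ and $a$,*

$$\mu(R_i=a)\le\exp\{-nI_{y_i}(a/n)+o(n)\}. \tag{9}$$

*Hence, for every $\varepsilon>0$, with probability tending to one under $\mu$, all $N$ points $(y_i,R_i/n)$ lie within $\varepsilon$ of $\Gamma$. In particular,*

$$\max_i\left|\operatorname{logit}(R_i/n)-\varphi'(R_i/n)-\theta_i-\lambda\right|\to0\quad\text{in probability.} \tag{10}$$

The proof is in Section A.3. Equation 10 identifies the bias on the logit scale as $\varphi'(R_i/n)$, up to a common shift. Since $\varphi'$ is nondecreasing, the bias can only exaggerate differences in skill. Its form depends on whether the tightness exceeds one.

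**Theorem 4** *Suppose that Assumptions 1 and 2 hold.*

*(a) If $\tau<1$ except at isolated points, then $M(y)=\{m(y)\}$, where $m=(U')^{-1}$ is continuous and increasing. Under $\mu$, $\max_i|R_i/n-m(y_i)|\to0$ in probability.*

*(b) If $\tau(x^\circ)>1$ for some $x^\circ\in(0,1)$, then there are an interval $(x_-,x_+)$ containing $x^\circ$ and a number $y_c$, not depending on the skills, with the following property. For every $\varepsilon>0$, with probability tending to one under $\mu$, no scaled urning $R_i/n$ lies in $[x_-+\varepsilon,x_+-\varepsilon]$. Players with $y_i\le y_c-\varepsilon$ lie below this interval, and players with $y_i\ge y_c+\varepsilon$ lie above it. If $r_+/(nN)$ converges to a point of $(x_-,x_+)$, then each side holds a fraction of the players that is bounded away from zero, even if all skills are equal.*

See Section A.4 for the proof. We refer to the two sides as the lower and the upper league.

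### 2.3 | Tracking a change in skill

A rating system should follow a player who improves. Suppose that the state has distribution $\mu$ at time 0, and that the skill of player 1 then rises by a fixed $h>0$.

**Theorem 5** *Suppose that Assumptions 1 and 2 hold. Before the change, let $y_1\to y$ with $M(y)=\{x_0\}$. Let the empirical distribution of the $y_i$ converge to a distribution whose support contains a neighbourhood of $[y,y+h]$.*

*(a) In case (a) of Theorem 4, for all $\varepsilon,\delta>0$, the probability that $R_1/n$ exceeds $m(y+h)-\varepsilon$ at some time during the first $e^{\delta n}$ games of the whole system tends to one. The same is true of the corrected algorithm with any kernel (7), if $U$, $m$ and $\lambda$ are computed with $\varphi=0$.*

*(b) In case (b) of Theorem 4, let $y<y_c<y+h$ and $x_1\in(x_-,x_+)$, and suppose that*

$$\Delta=I_y(x_1)-h(x_1-x_0)>0. \tag{11}$$

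*For given $x_1$, this holds whenever $h$ is small enough. Under the new invariant distribution, $R_1/n>x_1$ with probability tending to one. Nevertheless, for every $\delta\in(0,\Delta)$, with probability tending to one, $R_1/n$ stays below $x_1$ throughout the first $e^{n(\Delta-\delta)}$ games that player 1 herself plays.*

The proof is in Section A.5. Players of online games use the name "Elo hell" for being stuck in a league below one's skill. Part (b) shows that this can occur in a correctly specified model. Part (a) shows that, with the same kernel, the correction removes the exponential barrier.

### 2.4 | Arbitrary matchmakers

We now drop (3). The skills are fixed and the initial state is arbitrary. The matchmaker may use the entire history, external randomness and even the true skills. It may not foresee the outcome of the game that it schedules, or the random draws in the update.

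Choose one of the first $T$ games uniformly, and one of its two players, $\iota$, uniformly. Let $\overline E$ denote expectation over this choice and over the process. The urning $R_\iota$ and the quantities in (6) are taken just before the chosen game.

**Theorem 6** *Let $|\theta_i|\le B$ for all $i$, and let $0<c<1$.*

*(a) There is a constant $C=C(B,c)$ such that, for every matchmaker and all $n$, $N$ and $T$,*

$$\overline E\min(R_\iota,n-R_\iota)\le C\left(1+\frac{n^3N}T+\overline E\left[d^2\,\mathcal I_{|z|>c}\right]\right), \tag{12}$$

*where $\mathcal I$ is the indicator function.*

*(b) If $\overline E[z^2\mid\iota,x]\le c^2$ and $\overline E[|z|^3\mid\iota,x]\le K$, then (12) holds without its last term, with $C=C(B,c,K)$.*

*(c) Statement (b) is false for every $c>1$.*

See Section A.6 for the proof. If opponents are always within $c<1$ standard errors of each other, then in the long run the urns in play contain on average a bounded number of balls of their minority colour. The bound does not grow with the urn size.

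## 3 | RESULTS

We work out three matchmakers and then return to the simulation that prompted our question. All numerical values are calculated from the formulas.

### 3.1 | Gaussian matching

The choice $\varphi(x)=2J(x-\frac12)^2$ gives $w(a,b)=\exp\{-J(a-b)^2/n\}$ and $\tau(x)=4Jx(1-x)$. The factor of one player in (5) is

$$\binom nr\exp\left\{\theta_ir+\frac{J}{2n}(2r-n)^2\right\}.$$

This is the multiplicative binomial distribution of Altham (1978). If the balls are read as spins, it is also the Curie-Weiss model with coupling $J$. In the limit, $s=2R_i/n-1$ satisfies

$$s=\tanh(Js+y_i/2).$$

For $J<1$, small logit differences at the centre of the scale are multiplied by $1/(1-J)$. For $J>1$, we have $y_c=0$ and $x_\pm=(1\pm s_*)/2$, where $s_*$ is the positive root of $s=\tanh(Js)$.

For example, take $J=2$, skills equally spaced in $[-1,1]$, and $r_+=nN/2$, so that $\lambda=0$. With the correction, the limiting scaled urnings fill $[.27,.73]$. Without it, they all avoid $(.022,.978)$. A player whose skill rises from $-.25$ to $.25$ starts at $.016$, and her new equilibrium value is $.984$. Theorem 5(b) applies to her with $x_1=.44$ and $\Delta\approx.21$.

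### 3.2 | Matching by a likelihood ratio

Suppose that a pair is weighted by the $\gamma$th power of the likelihood ratio for equality of the two binomial proportions. This is (7) with $\varphi(x)=\gamma[x\log x+(1-x)\log(1-x)]$, and the tightness equals $\gamma$ at every level. The factor of one player is the double binomial distribution of Efron (1986). For $0\le\gamma<1$, Equation 10 gives

$$\operatorname{logit}\frac{R_i}n-\operatorname{logit}\frac{R_j}n=\frac{\theta_i-\theta_j}{1-\gamma}+o_P(1).$$

Every difference in skill is inflated by the same factor, which diverges as $\gamma$ approaches one.

### 3.3 | Swiss pairing

Let $N$ be even. In each round, sort the players by their urnings and pair neighbours. The absolute gaps in a round sum to at most $n$, so $\overline E d^2\le2n^2/N$. By Theorem 6(a), the expected distance of a scaled urning from the nearer end of $[0,1]$, averaged over all players and the first $L$ rounds, is at most

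$$C(B)\left(\frac1n+\frac{n^2}L+\frac nN\right).$$

For large urns with $N\gg n$ and $L\gg n^2$, almost all players thus spend almost all of their time near an end of the scale.

### 3.4 | The original simulation

Bolsinova et al. (2022) used $n=100$ and $w(a,b)=\exp\{-2(\ell(a)-\ell(b))^2\}$, where $\ell(a)=\log\{(a+1)/(n-a+1)\}$. This kernel is not of the form (4), so the following comparison is heuristic. Its local tightness is $4\sigma^2\ell'(a)^2$. This equals $.31$ at the centre, and exceeds one for urnings from 1 to 6 and from 94 to 99. A solvable kernel with this profile stretches central logit differences by a factor of about $1.4$ and is beyond the threshold near both ends. The direction of the effect agrees with what was reported.

## 4 | DISCUSSION

The threshold of one standard error has a simple explanation. The randomness of an outcome pushes two ratings apart, and the update pulls them together in proportion to their gap. For equally skilled players the two effects balance when the mean of $z^2$ is one. A matchmaker that insists on smaller gaps weakens the pull and leaves the push. In a bounded system the ratings then move outwards, where the standard error is smaller.

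Tolerance should therefore be judged against the standard error of the ratings. Because $z$ can be computed for every recorded game, this comparison needs no knowledge of the matchmaker. Theorem 6(b) provides a warning sign only: Section 3.2 shows that inflation can be large well before the threshold. Appendix B shows that, under Gaussian selection, a large urn for the exercises does not protect them from the small urns of the learners.

Our results have limits. Theorems 3 to 5 concern the kernels (7), normalised over all pairs as in (3). We have not proved that other kernels with the same local tightness have the same limit, and Theorem 2 shows that such a proof could not rely on their reversibility. Theorem 5 separates subexponential from exponential tracking times, without determining the exact order of either. Theorem 6 covers every matchmaker, but we have shown its constant to be optimal only in the mean-square form.

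## A | THEOREM PROOFS

### A.1 | Proof of Theorem 1

Every feasible transfer of one ball has positive probability, so the chain is irreducible. It is aperiodic because $p_{ij}q(a,b)+p_{ji}q(b,a)<1$.

Let $\mathbf r'$ arise from $\mathbf r$ by changing $(r_i,r_j)$ from $(a,b)$ to $(a+1,b-1)$, and let $P$ be the transition matrix. Apart from the normalising constant and the factors of the other players,

$$\mu(\mathbf r)P(\mathbf r,\mathbf r')=u(a+b)\binom na\binom nb e^{\theta_ia+\theta_jb}\,p_{ij}\,q(a,b),$$

$$\mu(\mathbf r')P(\mathbf r',\mathbf r)=u(a+b)\binom n{a+1}\binom n{b-1}e^{\theta_i(a+1)+\theta_j(b-1)}\,p_{ji}\,q(b-1,a+1).$$

The two values of $q$ have the same denominator. The expressions are equal because $e^{\theta_i-\theta_j}p_{ji}=p_{ij}$ and

$$\binom na(n-a)=\binom n{a+1}(a+1),\qquad\binom nb b=\binom n{b-1}(n-b+1).\qquad\blacksquare$$

### A.2 | Proof of Theorem 2

For each total, write the invariant distribution as $H(\mathbf r)W(\mathbf r)\prod_i\binom n{r_i}e^{\theta_ir_i}$. By the identities in A.1, detailed balance says that a transfer between $i$ and $j$ leaves $H(\mathbf r)w(r_i,r_j)$ unchanged. For $0\le a,b<n$ put

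$$A(a,b)=\log w(a+1,b)-\log w(a,b+1).$$

For $k=1,2,3$, let $\mathbf r^k$ be $(a,b,0,\dots,0)$ with one ball added in coordinate $k$, and let $H_k=\log H(\mathbf r^k)$. Then

$$A(a,b)=H_2-H_1,\qquad A(a,0)=H_3-H_1,\qquad A(b,0)=H_3-H_2.$$

Hence $A(a,b)=A(a,0)-A(b,0)$. Define $\log g(a)=\sum_{k<a}A(k,0)$. The ratio of $w$ to the product of the two values of $g$ is then the same at $(a+1,b)$ as at $(a,b+1)$. It therefore depends only on the sum, which proves (4).

If $\log w(a,b)=L(a-b)$ with $L$ even, then $A(a,b)=\alpha(a-b)$, where $\alpha(d)=L(d+1)-L(d-1)$. The case $n=1$ is trivial. Otherwise, taking $b=a-1$ gives $\alpha(d)=d\,\alpha(1)$ for $0\le d<n$. So $L(d)-\alpha(1)d^2/4$ depends only on the parity of $d$. $\blacksquare$

### A.3 | Proof of Theorem 3

*Preliminaries.* By Assumption 1, every $x\in M(y)$ is interior and satisfies $U'(x)=y$. If $x\in M(y)$ and $x'\in M(y')$ with $y<y'$, then optimality gives $(y'-y)(x'-x)\ge0$. Also $x\ne x'$, so $m^+(y)<m^-(y')$. The maximisers tend to 0 and 1 as $y$ tends to $-\infty$ and $+\infty$.

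The convex function $\Lambda$ has subdifferential $[m^-,m^+]$. Equation 8 therefore defines the unique minimiser of the strictly convex, coercive function $\lambda\mapsto\sum_i\Lambda(\theta_i+\lambda)-\lambda r_+/n$. By Assumption 2, all $y_i$ lie in a fixed compact interval $Y$. The function $I_y(x)$ is continuous on $Y\times[0,1]$.

Write $I_i=I_{y_i}$ and

$$f_i(a)=\binom na\exp\{n\varphi(a/n)+y_ia-n\Lambda(y_i)\}.$$

The standard entropy bounds for binomial coefficients give

$$(n+1)^{-1}e^{-nI_i(a/n)}\le f_i(a)\le e^{-nI_i(a/n)}. \tag{13}$$

On $S$ we have $\mu\propto W\prod_if_i$. Convexity of $\varphi$ gives $w\le1$, so $W\le N^2$. In every state some two scaled urnings differ by at most $1/(N-1)$, so uniform continuity of $\varphi$ gives $W\ge e^{-o(n)}$. Thus $W=e^{o(n)}$ uniformly, and it suffices to prove (9) for the distribution $\nu\propto\prod_if_i$ on $S$.

*Step 1: most players are near a maximiser.* Start from $x_i=m^-(y_i)$ and raise the $x_i$ to $m^+(y_i)$ one at a time, stopping when $\sum_ix_i=r_+/n$. This is possible by (8), and at most one $x_i$ ends outside $M(y_i)$. Rounding each $nx_i$ up or down gives a state with $\sum_iI_i(r_i/n)=o(N)$.

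By (13), the normalising constant of $\nu$ is at least $e^{-o(nN)}$. There are at most $(n+1)^N=e^{o(nN)}$ states. Call a state *$\varepsilon$-good* if $\sum_iI_i(r_i/n)\le\varepsilon N$. For fixed $\varepsilon>0$ and large $n$, under both $\nu$ and $\mu$,

$$\Pr(\mathbf R\text{ is not $\varepsilon$-good})\le e^{-\varepsilon nN/2}. \tag{14}$$

*Step 2: a single player.* Fix $\eta>0$. The part of $\Gamma$ over $Y$ is compact and lies in $0<x<1$, and $U'(x)=y$ on it. Hence there are $\varepsilon>0$ and an integer $K$ such that, for $y\in Y$,

$$I_y(x)\le2\varepsilon\ \text{ and }\ |x'-x|\le2/K\quad\Longrightarrow\quad0<x'<1\ \text{ and }\ |U'(x')-y|\le\eta. \tag{15}$$

Take an $\varepsilon$-good state with $r_i=a$. At least $N/2$ players have $I_j(r_j/n)\le2\varepsilon$. Select the first $K$ of them other than $i$. Change $r_i$ to $a^*=\lfloor nm^+(y_i)\rfloor$, and divide the difference $a-a^*$ as evenly as possible among the selected players, by a fixed rule.

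For $n\ge K$, each selected urning changes by at most $2n/K$, and the absolute changes sum to at most $n$. By (15), the new state lies in $S$, and $n\sum_jI_j$ over the selected players increases by at most $\eta n$. Moreover $I_i(a^*/n)=o(1)$. For given $i$ and $a$, the map is at most $N^K$-to-one, because the list of selected players determines its inverse. Using (13),

$$\nu(R_i=a,\ \mathbf R\text{ is $\varepsilon$-good})\le N^K(n+1)^{K+1}\exp\{-nI_i(a/n)+\eta n+o(n)\}.$$

The bound (14) is negligible in comparison, since $I_i$ is bounded and $N\to\infty$. As $\eta$ is arbitrary, (9) follows.

Outside an $\varepsilon$-neighbourhood of $\Gamma$, the function $I$ is bounded away from zero on $Y\times[0,1]$. A union bound over the $N(n+1)$ pairs $(i,a)$ gives the second assertion. Equation 10 follows from the continuity of $U'(x)-y$ near $\Gamma$. $\blacksquare$

### A.4 | Proof of Theorem 4

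In case (a), $U'$ is a continuous increasing bijection from $(0,1)$ to $\mathbb R$, and Theorem 3 gives the result.

In case (b), let

$$G=\bigcup_yM(y)=\{x\in(0,1):I_{U'(x)}(x)=0\}.$$

This set is closed in $(0,1)$ and accumulates at both ends. It omits $x^\circ$, since $U''(x^\circ)<0$. Let $(x_-,x_+)$ be the component of its complement that contains $x^\circ$, and put $y_c=\sup\{y:m^-(y)<x^\circ\}$. By monotonicity, $M(y)\subset(0,x_-]$ for $y<y_c$, and $M(y)\subset[x_+,1)$ for $y>y_c$. Theorem 3 now gives the statements about positions.

Finally, the average scaled urning is $r_+/(nN)$. If it lies in $[x_-+2\varepsilon,x_+-2\varepsilon]$ while $[x_-+\varepsilon,x_+-\varepsilon]$ is unoccupied, then each side holds a fraction of at least $\varepsilon$ of the players. $\blacksquare$

### A.5 | Proof of Theorem 5

After the change, the invariant distribution is $\mu'(\mathbf r)\propto\mu(\mathbf r)e^{hr_1}$. For any $a_0$, the finite measure

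$$\tilde\mu(\mathbf r)=\mu(\mathbf r)e^{h(r_1-a_0)} \tag{16}$$

is invariant for the new chain and dominates $\mu$ on $\{r_1\ge a_0\}$. Taking $a_0=0$ shows that the distribution at every time is at most $e^{hn}\mu$. By Theorem 3, $R_1(0)/n\to x_0$ in probability.

**Part (a).** We use a path argument of the type in Diaconis and Stroock (1991). Put $x^*=m(y+h)$, and assume without loss of generality that $x^*-\varepsilon>x_0$. Choose $\varepsilon_1>0$ so that $U'$ maps $Q=[x_0-\varepsilon_1,x^*-\varepsilon]$ into the interior of the limiting support. We may assume that $\delta<I_y(x_0-\varepsilon_1)$.

For small $\eta>0$, cut $Q$ into $K$ intervals of length at most $\eta$, with left ends $z_1,\dots,z_K$. Every neighbourhood of $U'(z_k)$ contains a nonvanishing fraction of the $y_j$. Also, $I_j(r_j/n)$ is bounded away from zero when $|r_j/n-m(y_j)|>\eta/2$. So for small enough $\varepsilon_2$, every $\varepsilon_2$-good state contains distinct *helpers* $j_1,\dots,j_K\ne1$ with

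$$|y_{j_k}-U'(z_k)|\le\eta,\qquad|r_{j_k}/n-z_k|\le\eta.$$

Let $A$ be the set of $\varepsilon_2$-good states with $r_1/n\in Q$. For each state in $A$, fix a list of helpers and define a path as follows. Player 1 takes one ball at a time, from $j_k$ while $r_1/n$ is in the $k$th interval, until $r_1/n>x^*-\varepsilon$. The path has at most $n$ steps, and the scaled urning of $j_k$ stays within $3\eta$ of $z_k$.

A step with helper $j$ multiplies $e^{hr_1}\prod_if_i(r_i)$ by

$$\exp\{[y+h-U'(r_1/n)]-[y_j-U'(r_j/n)]+o(1)\}.$$

The first bracket is at least $U'(x^*)-U'(x^*-\varepsilon)>0$. The second tends to zero uniformly with $\eta$. For small $\eta$ the factor therefore exceeds one. Since $W=e^{o(n)}$, the $\mu'$-probability of the starting state is at most $e^{o(n)}$ times that of any state on its path. For small $\eta$, each step also has transition probability at least $e^{-\delta n/4}$, by (2), (3), (7) and $W\le N^2$.

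At most $(n+1)N^K$ paths use a given step, because the helpers and the initial value of $r_1$ determine the starting state. For any function $f$ that vanishes outside $A$, the Cauchy-Schwarz inequality along the paths gives

$$\langle f,f\rangle_{\mu'}\le n(n+1)N^Ke^{\delta n/4+o(n)}\sum_{\mathbf s,\mathbf s'}\mu'(\mathbf s)P(\mathbf s,\mathbf s')\{f(\mathbf s)-f(\mathbf s')\}^2\le e^{\delta n/2}\langle f,f-Pf\rangle_{\mu'}.$$

The restriction of $P$ to $A$ is self-adjoint with nonnegative entries, so its norm is its largest eigenvalue. This is at most $1-e^{-\delta n/2}$. As $\mu\le e^{hn}\mu'$, the probability of remaining in $A$ for $t=\lfloor e^{\delta n}\rfloor$ games is at most $e^{hn}(1-e^{-\delta n/2})^t\to0$.

The chain starts in $A$ with probability tending to one. By (14), the probability that it visits a state that is not $\varepsilon_2$-good by time $t$ is at most $(t+1)e^{hn-\varepsilon_2nN/2}\to0$. By (9) and (16) with $a_0=n(x_0-\varepsilon_1)$, the probability that it starts in $A$ and leaves through the lower end of $Q$ by time $t$ is at most

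$$t\exp\{-nI_y(x_0-\varepsilon_1)+o(n)\}\to0.$$

So with probability tending to one it leaves through the upper end.

For the corrected algorithm, the invariant distribution is $\nu$ with $\varphi=0$, to which (9) and (14) apply. A step from $(a,b)$ to $(a+1,b-1)$ has probability at least

$$p_{1j}\,q(a,b)\min\{w(a,b),w(a+1,b-1)\}/N^2.$$

The same argument therefore applies.

**Part (b).** Since $x_1\notin G$, we have $I_{y_c}(x_1)>0$. As $|y-y_c|<h$, condition (11) holds for small $h$.

Changing one skill alters each sum in (8) by at most one. For fixed $\varepsilon>0$, the difference $m^-(y'+\varepsilon)-m^+(y')$ is bounded away from zero for $y'$ in a compact set. Hence $\lambda$ changes by $o(1)$, and Theorem 4(b) gives the claim about $\mu'$.

Let $T_0<T_1<\cdots$ be the times at which player 1 is selected, and let $L=\lceil e^{\delta n/2}\rceil$. We first show that $\Pr(T_0<L)\to1$. The distribution of $T_0$ is unaffected by the change of skill, so we may use the old stationary chain. By the support assumption there is a player $j\ne1$ with $y_j\to y$. Both $R_1/n$ and $R_j/n$ tend to $x_0$. Thus the set $E$ of states in which player 1 is selected with probability at least $e^{-\delta n/4}$ satisfies $\mu(E)\to1$. Applying Markov's inequality to the time spent outside $E$ gives

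$$\Pr(T_0\ge L)\le2\{1-\mu(E)\}+(1-e^{-\delta n/4})^{L/2}\to0.$$

Now take $b=\lceil nx_1\rceil$ and $a_0=n(x_0-\varepsilon)$, where $h\varepsilon=\delta/4$. Let $\tilde P$ be the stationary path measure of the new chain, including the selected pairs, started from $\tilde\mu$. Observing a stationary chain only at its visits to a set preserves the restriction of its invariant measure to that set. Summing over the possible values of $T_0$, we obtain for every $k$

$$\tilde P(T_0<L,\ R_1(T_k)=b)\le L\,\tilde P(T_0=0,\ R_1(T_k)=b)=L\,\tilde P(T_0=0,\ R_1(0)=b)\le L\,\tilde\mu(R_1=b).$$

By (9) and (16), $\tilde\mu(R_1=b)\le\exp\{-n\Delta+\delta n/4+o(n)\}$. On the event $R_1(0)\ge a_0$, the actual path measure is at most $\tilde P$. Summing over $k\le e^{n(\Delta-\delta)}$ gives a total of at most $e^{-\delta n/4+o(n)}$.

With probability tending to one, $a_0\le R_1(0)<b$ and $T_0<L$. The urning $R_1$ moves only in the games of player 1, and then by at most one. The result follows. $\blacksquare$

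### A.6 | Proof of Theorem 6

Let

$$F(x,\theta)=\tanh(\operatorname{logit}x+\theta)=\frac{x^2e^{2\theta}-(1-x)^2}{x^2e^{2\theta}+(1-x)^2},\qquad V(\mathbf r)=\sum_i\int_0^{r_i/n}F(s,\theta_i)\,ds.$$

Then $|V|\le N$, and $F$ is smooth on $[0,1]\times[-B,B]$. With $v=x(1-x)$,

$$\partial_xF=v\,\Omega,\qquad\partial_\theta F=v^2\,\Omega,\qquad\Omega(x,\theta)=\frac{4e^{2\theta}}{\{x^2e^{2\theta}+(1-x)^2\}^2}.$$

The function $\Omega$ is smooth and bounded away from zero. The ratio of these two derivatives is what makes the leading terms that mix skill gaps and rating gaps cancel.

Consider a game between $i$ and $j$, and put $\omega=\Omega(x,\theta_i)$. We claim that, conditionally on the past and on the pair,

$$4n^3E[V_{\rm new}-V_{\rm old}]\ge\omega\sigma^2(1-z^2)-C\sigma(1+|z|^3). \tag{17}$$

In the proof of (17), all constants depend only on $B$. If $\sigma=0$, nothing moves and (17) is trivial. Otherwise $1/2\le\sigma^2\le n/2$ and $|d|\le2\sigma^2$.

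*Expansion of $V$.* Let $\xi\in\{-1,0,1\}$ be the gain of player $i$, and let $\delta=\theta_i-\theta_j$. Let $\Omega_1$ be the mean of $\Omega(x,\cdot)$ over the interval between the two skills, and $\Omega_2$ the mean of its values at the two skills. Both equal $\omega+O(|\delta|)$. Taylor expansion, first in $\xi/n$ and then about the midpoint $x$, gives

$$4n^3(V_{\rm new}-V_{\rm old})=\xi\left[\sigma^4\delta\Omega_1+2\sigma^2d\,\Omega_2+O(d^2)\right]+\xi^2\left[2\sigma^2\Omega_2+O(|d|)\right]+O(1). \tag{18}$$

*Moments of $\xi$.* We have $D(a,b)=n\sigma^2+d^2/2$. Put $\kappa=nd/D(a,b)$ and $\vartheta=2p_{ij}-1=\tanh(\delta/2)$. A gain of $\pm1$ is proposed with probability $(1\pm\vartheta)(1\mp\kappa)/4$. It is rejected with probability at most

$$\frac{2|d|+2}{D(a,b)}\le\frac{|d|+1}{\sigma^4}.$$

Both brackets in (18) are $O(\sigma^4)$. Up to an error of $O(|d|+1)$ in the expectation of (18), we may therefore use

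$$E\xi=(\vartheta-\kappa)/2,\qquad E\xi^2=(1-\vartheta\kappa)/2.$$

We also have $|\kappa|\sigma^2\le|d|$, $\kappa\sigma^2=d+O(d^2/\sigma^2)$ and $\vartheta=\delta/2+O(\delta^2)$. Furthermore, $\delta\vartheta$ is at least a positive constant times $\delta^2$.

*Collecting terms.* With $\zeta=\sigma^2|\delta|$, the expectation of (18) consists of $O(|d|+1)$ and the following five terms, where $c_0>0$:

$$\begin{aligned}
\tfrac12\sigma^4\delta\vartheta\,\Omega_1&\ge c_0\zeta^2,\\
\sigma^2\left(\vartheta d\,\Omega_2-\tfrac12\kappa\sigma^2\delta\,\Omega_1\right)&=O(\zeta^2|d|/\sigma^2+\zeta d^2/\sigma^2),\\
-\kappa\sigma^2d\,\Omega_2&=-\omega d^2+O(\zeta d^2/\sigma^2+|d|^3/\sigma^2),\\
(\vartheta-\kappa)\,O(d^2)&=O(\zeta d^2/\sigma^2+|d|^3/\sigma^2),\\
(1-\vartheta\kappa)\sigma^2\Omega_2&=\omega\sigma^2+O(\zeta+|d|).
\end{aligned}$$

For any $\eta>0$, the errors that contain $\zeta$ satisfy

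$$\zeta\le\eta\zeta^2+C_\eta,\qquad\frac{\zeta d^2}{\sigma^2}\le\eta\zeta^2+C_\eta\frac{|d|^3}{\sigma^2},\qquad\frac{\zeta^2|d|}{\sigma^2}\le\eta\zeta^2+C_\eta\frac{|d|^3}{\sigma^2}.$$

The second inequality uses $|d|\le2\sigma^2$. For the third, either $|d|\le\eta\sigma^2$, or $\zeta\le2B\sigma^2\le2B|d|/\eta$. For small $\eta$, the term $c_0\zeta^2$ absorbs all multiples of $\eta\zeta^2$. What remains is at least

$$\omega(\sigma^2-d^2)-C(1+|d|+|d|^3/\sigma^2),$$

which implies (17).

Either player can take the role of $i$. Summing (17) over the first $T$ games gives

$$\overline E\left[\Omega(x,\theta_\iota)\,\sigma^2(1-z^2)-C\sigma(1+|z|^3)\right]\le8n^3N/T. \tag{19}$$

Since $\min(a,n-a)+\min(b,n-b)\le\min(a+b,2n-a-b)\le2\sigma^2$, it suffices to bound $\overline E\sigma^2$.

**Part (a).** When $|z|\le c$, the integrand in (19) is at least $c_1\sigma^2-C_1$, for positive constants that depend on $B$ and $c$. When $|z|>c$, we have $\sigma^2\le d^2/c^2$, $\sigma\le\sqrt2\,\sigma^2$ and $\sigma|z|^3\le2d^2$. The integrand is then at least $c_1\sigma^2-C_2d^2$. Substituting these bounds gives (12).

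**Part (b).** Both $\sigma$ and $\Omega(x,\theta_\iota)$ are functions of $(\iota,x)$. The conditional mean of the integrand is therefore at least

$$(1-c^2)\,\sigma^2\min\Omega-C(1+K)\sigma\ge c_1\sigma^2-C_1,$$

with constants that now also depend on $K$. The claim follows from (19).

**Part (c).** Take equal skills, $w\equiv1$, $N$ even, $r_+=nN/2$ and a stationary start. Given $(\iota,x)$, the urning $R_\iota$ is hypergeometric: it counts the green balls among $n$ drawn from the $2n$ balls of the pair. Hence $\overline E[z^2\mid\iota,x]\le2n/(2n-1)$, which is below $c^2$ for large $n$.

A convex function of a sample sum has no larger mean under sampling without replacement than under sampling with replacement (Hoeffding, 1963, Theorem 4). Therefore

$$\overline E[d^4\mid\iota,x]\le12\sigma^4+8\sigma^2\le28\sigma^4,$$

and the third-moment condition holds with $K=28^{3/4}$. However, each urning has mean $n/2$ and variance at most $n/4$. So $\overline E\min(R_\iota,n-R_\iota)\ge(n-\sqrt n)/2$ for all $T$. For $T\ge n^3N$ and large $n$, this contradicts the conclusion of (b). $\blacksquare$

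## B | GENERALISATION TO LEARNERS AND EXERCISES

Let player $i$ have urn size $n_i$, and use $D(a,b)=a(n_j-b)+(n_i-a)b$ in the update. Let the pair $(i,j)$ have selection weight $g_i(a)g_j(b)u_{ij}(a+b)$, normalised over all pairs. Suppose that the $g_i$ are positive, that each $u_{ij}$ is either positive or identically zero, and that the permitted pairs form a connected graph. The calculation in A.1 then gives the invariant distribution

$$\mu(\mathbf r)\propto W(\mathbf r)\prod_i\binom{n_i}{r_i}\frac{e^{\theta_ir_i}}{g_i(r_i)}.$$

As an example, let learners with urn size $n_L$ meet exercises with urn size $n_E$, with weight $\exp\{-\beta(a/n_L-b/n_E-\rho)^2\}$. Here $\rho$ is the intended advantage of the learner. Substituting $2ab=(a+b)^2-a^2-b^2$ puts this weight in the required form. Up to terms linear in the urning,

$$-\log g_L(a)=\frac{2Ja^2}{n_L},\qquad-\log g_E(b)=\frac{2Jb^2}{n_E},\qquad J=\frac\beta2\left(\frac1{n_L}+\frac1{n_E}\right).$$

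Learners and exercises thus have Curie-Weiss factors with the same coupling. It exceeds $\beta/(2n_L)$, however large the urns of the exercises are.

## references

Altham, P. M. E. (1978) Two generalizations of the binomial distribution. *Applied Statistics*, **27**, 162–167.

Bolsinova, M., Gergely, B. and Brinkhuis, M. J. S. (2025) Keeping Elo alive: Evaluating and improving measurement properties of learning systems based on Elo ratings. *British Journal of Mathematical and Statistical Psychology*.

Bolsinova, M., Maris, G., Hofman, A. D., van der Maas, H. L. J. and Brinkhuis, M. J. S. (2022) Urnings: A new method for tracking dynamically changing parameters in paired comparison systems. *Journal of the Royal Statistical Society, Series C*, **71**, 91–118.

Bradley, R. A. and Terry, M. E. (1952) Rank analysis of incomplete block designs: I. The method of paired comparisons. *Biometrika*, **39**, 324–345.

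Cassandro, M., Galves, A., Olivieri, E. and Vares, M. E. (1984) Metastable behavior of stochastic dynamics: A pathwise approach. *Journal of Statistical Physics*, **35**, 603–634.

Cocozza-Thivent, C. (1985) Processus des misanthropes. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, **70**, 509–523.

Cortez, R. and Tossounian, H. (2024) Convergence and stationary distribution of Elo rating systems. arXiv:2410.09180.

Diaconis, P. and Stroock, D. (1991) Geometric bounds for eigenvalues of Markov chains. *Annals of Applied Probability*, **1**, 36–61.

Efron, B. (1986) Double exponential families and their use in generalized linear regression. *Journal of the American Statistical Association*, **81**, 709–721.

Ellis, R. S. (1985) *Entropy, Large Deviations, and Statistical Mechanics*. New York: Springer.

Hoeffding, W. (1963) Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, **58**, 13–30.

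Hofman, A. D., Brinkhuis, M. J. S., Bolsinova, M., Klaiber, J., Maris, G. and van der Maas, H. L. J. (2020) Tracking with (un)certainty. *Journal of Intelligence*, **8**, 10.

Jabin, P.-E. and Junca, S. (2015) A continuous model for ratings. *SIAM Journal on Applied Mathematics*, **75**, 420–442.

Kelly, F. P. (1979) *Reversibility and Stochastic Networks*. Chichester: Wiley.

Luce, R. D. (1959) *Individual Choice Behavior: A Theoretical Analysis*. New York: Wiley.

Nozawa, W. (2026) Variance scaling of Elo ratings under rating-based matching. arXiv:2612.36369.

Olesker-Taylor, S. and Zanetti, L. (2024) An analysis of Elo rating systems via Markov chains. arXiv:2406.05869.

Rasch, G. (1960) *Probabilistic Models for Some Intelligence and Attainment Tests*. Copenhagen: Danish Institute of Educational Research.
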